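# A Tight log log n Bound for Covering Planar Graphs with Homogeneous Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Districting problems ask for connected groups of similar vertices whose weights lie between two bounds, and they are often solved by column generation. We determine the worst-case quality of this approach when groups may overlap and each group pays the weighted distance of its vertices to a median. We assume that the dissimilarities form a metric, and that no vertex weighs more than a third of the upper bound or more than the difference of the two bounds. The set covering relaxation then has integrality gap $O(\log\log n)$ on $n$-vertex graphs that have bounded degree or exclude a fixed minor, compared with $\Theta(\log n)$ in general. For planar graphs and for graphs of bounded degree, we give a randomized polynomial-time $O(\log\log n)$-approximation. Both results are tight, already for graphs of maximum degree three and treewidth two with unit weights and scalar demands. There the gap is $\Omega(\log\log n)$, and an $o(\log\log n)$-approximation would give randomized quasi-polynomial algorithms for NP. Under the same complexity assumption, overlapping connected $k$-median with given centers has approximation threshold $\Theta(\log\log n)$ on planar graphs.

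## 1 Introduction

Grouping the vertices of a network into connected regions of similar size is a recurring task in combinatorial optimization. It arises in political districting [Hes+65; MJN98], in waste collection [CGP19], and in toll enforcement [BSS21]. A common approach introduces a variable for every admissible region and solves the linear relaxation by column generation. Its success depends on the quality of the resulting bound.

Borndörfer, Schwartz, and Surau [BSS21] follow this approach for the *Homogeneous Capacitated Tree Covering Problem (HCTCP)*. The vertices must be covered by possibly overlapping trees that respect a lower and an upper weight bound, and each tree pays for the deviation of its demands from their median. On sparse transit networks, they observe an average gap of only 0.7% between the relaxation and their integer solutions. They prove NP-hardness when the two weight bounds coincide and leave the general case open. This raises two questions. Does the structure of road networks force the relaxation to be strong? And how well can the problem be solved in polynomial time on such networks?

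The closest theoretical work concerns overlapping *connected $k$-median*, which has the same kind of objective but limits the number of clusters instead of their weights. On general graphs it is $\Omega(\log n)$-hard to approximate [GPS11; Eub+25]. For given centers, Eube et al. [Eub+25] obtain the ratio $O(k\log n)$, and $O(k)$ on planar graphs. Chatterjee, Rezvan, and Vakilian [CRV26] use the covering relaxation to obtain $O(\log^2 n)$, and suggest that $O(\log n)$ may be possible on minor-closed classes. To our knowledge, no sublogarithmic bound in terms of $n$ was known for planar graphs.

We answer both questions up to constant factors, provided that single vertices are small relative to the weight bounds. On planar graphs and on graphs of bounded degree, the worst-case integrality gap is $\Theta(\log\log n)$. We attain this ratio in polynomial time, and it cannot be improved unless NP has randomized quasi-polynomial algorithms. Thus sparsity improves the general bound exponentially. It does not give a constant, not even on subcubic graphs of treewidth two.

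The upper bound uses randomized rounding followed by a repair step, as in [Sri01]. The key fact is that the repair costs of *all* vertices sum to only a polylogarithmic multiple of the LP value. Its proof draws on filtering radii [LV92], the ball packing analysis of online Steiner trees [IW91], and the use of sparse minors for vertex weights [DHK14]. The difficulty is that the cost of a vertex depends on the tree that uses it. The lower bound stacks many set cover instances, in the spirit of the $\Omega(\log\log n)$ hardness results of Chuzhoy et al. [Chu+08] for network design. Here the median objective lets all instances share one series-parallel network.

Section 2 defines the problem and states the results. Section 3 rounds the relaxation, and Section 4 shows how to solve it approximately. Section 5 proves the lower bounds, Section 6 treats connected $k$-median, and Section 7 concludes.

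## 2 The HCTCP and its Linear Relaxation

**Definitions and Notation.** An instance consists of a connected graph $G=(V,E)$ with $n$ vertices, weights $w\in\mathbb R^V_{\ge0}$, a metric $d$ on $V$, a fixed cost $f\ge0$, and bounds $0\le W_L\le w(V)$ and $W_U>0$. The metric is unrelated to $G$, and distinct vertices may have distance zero. Logarithms are binary.

A *template* is a nonempty set $T\subseteq V$ that induces a connected subgraph and satisfies $W_L\le w(T)\le W_U$. Its cost is

$$c(T):=f+\min_{u\in T}\sum_{v\in T}w_v\,d(u,v),$$

and we fix a minimizing vertex $u_T$ as its *root*. The HCTCP asks for a cover of $V$ by templates of minimum total cost OPT. We call an instance *scalar* if $f=0$ and $d(u,v)=|d_u-d_v|$ for real demands $d_v$. This is the setting of [BSS21]. Column generation solves the relaxation

$$\mathrm{LP}:=\min\Big\{\sum_T c(T)\,x_T\ :\ \sum_{T\ni v}x_T\ge1\ \ \forall v\in V,\quad x\ge0\Big\}.\tag{1}$$

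We write $c(x)$ for the objective value of $x$. The *mass* of a family of templates is the sum of their values $x_T$.

Some slack in the bounds is needed, since even feasibility is NP-hard for $W_L=W_U$ [BSS21]. We say that the weights are *small* if

$$w_v\le\min\{W_U/3,\ W_U-W_L\}\qquad\forall v\in V.\tag{2}$$

An instance without an upper bound is modeled by $W_U=3w(V)$, and then (2) holds. We abbreviate $W:=W_U$.

**Main Results.**

**Theorem 1.** *Suppose that the weights are small. If $G$ has maximum degree $\Delta$, then $\mathrm{OPT}\le O(\log\Delta+\log\log n)\cdot\mathrm{LP}$. If $G$ excludes a fixed minor, then $\mathrm{OPT}\le O(\log\log n)\cdot\mathrm{LP}$, with a constant depending on the minor.*

**Theorem 2.** *For small weights, the HCTCP has a randomized polynomial-time algorithm with expected cost $O(\log\log n)\cdot\mathrm{LP}$ on planar graphs and on graphs of bounded degree.*

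**Theorem 3.** *Consider scalar instances with unit weights and $W_U=2W_L$ on graphs of maximum degree three and treewidth at most two.*

*(a) For infinitely many $n$, there is an instance with $\mathrm{LP}>0$ and $\mathrm{OPT}\ge\Omega(\log\log n)\cdot\mathrm{LP}$.*

*(b) Approximating OPT within any constant factor is NP-hard. For some $\varepsilon>0$, there is no randomized polynomial-time $(\varepsilon\log\log n)$-approximation unless NP has randomized quasi-polynomial algorithms.*

The instances in Theorem 3 are planar and have small weights. Part (b) also settles the complexity question of [BSS21].

**General Graphs.** As a set covering relaxation, (1) always has gap $O(\log n)$. A standard reduction (cf. [GPS11; Eub+25]) shows that this is tight. Take the incidence graph of a connected set cover instance, with unit weights, demand 0 on the elements and demand 1 on the sets. Attach to every set two leaves with demands 0 and 1. Their weight is $W_L$, which is chosen larger than the number of sets and elements. There is no upper bound.

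Every template contains a leaf, and hence a neighboring set for each of its elements. It pays at least one for each of its sets or at least one for each of its elements. So its elements can be covered by at most $c(T)$ sets. Conversely, a set with its elements and its leaf of demand 0 costs at most one, and all sets and leaves can be covered for free. Thus OPT and LP equal their set cover counterparts, whose ratio can be $\Omega(\log n)$ [Vaz01]. In particular, the term $\log\Delta$ in Theorem 1 is necessary.

**Splitting Trees.** We will handle the weight bounds with two elementary lemmas.

**Lemma 4.** *The nodes of a rooted tree with node weights at most $W/3$ can be partitioned into parts $Q_0,\dots,Q_s$ of weight at most $2W/3$ with the following properties. The part $Q_0$ contains the root, and all other parts weigh at least $W/3$. Every part $Q$ has a* head *$h$ such that $Q\cup\{h\}$ is a subtree with top node $h$.*

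*Proof.* While the remaining tree weighs more than $2W/3$, take a lowest node $h$ whose subtree weighs at least $W/3$. If this subtree weighs at most $2W/3$, cut it off. Otherwise the subtrees of the children of $h$ weigh less than $W/3$ each and more than $W/3$ together. Collect them until the weight reaches $W/3$, and cut them off as one part. In both cases the head is $h$. The final remainder is $Q_0$, and its head is the root. □

**Lemma 5.** *Let the weights be small, let $S$ be a connected set with $w(S)\ge W_L$, and let $u\in V$. Then $S$ is a union of at most $1+3w(S)/W$ templates, each of cost at most $f+2\sum_{v\in S}w_v\,d(u,v)$.*

*Proof.* Apply Lemma 4 to a spanning tree of $S$. Each part together with its head weighs at most $W$. If it weighs less than $W_L$, add neighboring vertices of $S$ until it reaches $W_L$. By (2), the result is a template $T\subseteq S$. The vertex $u'\in T$ closest to $u$ satisfies $d(u',v)\le2d(u,v)$ for all $v\in T$. □

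## 3 Rounding the Linear Relaxation

We treat bounded degree and excluded minors together.

**Definition 6.** *For integers $\sigma\ge0$ and $\Delta\ge1$, a graph is $(\sigma,\Delta)$-sparse if the following holds for every family of pairwise disjoint and non-adjacent connected vertex sets. One can declare at most $\sigma$ neighbors of each set* exceptional *for that set, such that every vertex is a non-exceptional neighbor of at most $\Delta$ sets.*

A graph of maximum degree $\Delta$ is $(0,\Delta)$-sparse. If $G$ excludes a fixed minor, then there is a constant $\sigma\ge1$ such that every minor of $G$ has a vertex of degree at most $\sigma$ [Mad67]. The bipartite graph between the sets and their neighbors is a minor of $G$, so it has an orientation with all out-degrees at most $\sigma$. Declaring the out-neighbors of each set exceptional shows that $G$ is $(\sigma,\sigma)$-sparse. Hence Theorem 1 follows from the next result.

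**Proposition 7.** *Let $G$ be $(\sigma,\Delta)$-sparse, let the weights be small, and let $x$ be feasible for (1). In time polynomial in the input and the support of $x$, one can compute a random cover of expected cost*

$$O\big((\sigma+1)\log((\sigma+2)\Delta\log n)\big)\cdot c(x).$$

In the rest of this section, templates are taken from the support of $x$ unless they are produced by Lemma 5.

### 3.1 Labels and Prices

By [FRT04], we can sample in polynomial time an ultrametric $\rho\ge d$ with $\mathbb E\,\rho(u,v)=O(\log n)\,d(u,v)$ for all $u,v$. Vertices at distance zero are identified for this purpose. The distortion will only affect the repair step. We fix $\rho$ until the end of the section and put

$$\hat c(T):=f+\sum_{v\in T}w_v\,\rho(u_T,v).$$

A *label* $[u,r]$ consists of a radius $r\ge0$ and the ball $\{v:\rho(u,v)\le r\}$. Any vertex of the ball can take the role of $u$. We write $[u',r']\le[u,r]$ if $r'\le r$ and $\rho(u,u')\le r$. The labels above $[u,r]$ are the labels $[u,s]$ with $s\ge r$. In particular, *the labels above any given label form a chain*.

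A template $T$ receives the label $z_T:=[u_T,r_T]$ with $r_T:=\hat c(T)/W$. For a vertex $v$ and a label $z$, let

$$\mathcal T(v,z):=\{T:\ v\in T,\ z_T\le z\},$$

and let $x(v,z)$ be the mass of this family. The vertex $v$ receives the label $z_v:=[v,r_v]$, where $r_v$ is the least radius with $x(v,z_v)\ge1/2$. The *price* of $v$ under the label $z=[u,r]$ is

$$\kappa_z(v):=w_v\max\{\rho(u,v),\,r,\,r_v\}.$$

Finally, let $\beta(T):=f+\sum_{v\in T}\kappa_{z_T}(v)$ and $\Phi:=\sum_Tx_T\,\beta(T)$.

**Lemma 8.** *(i) We have $c(T)\le\hat c(T)\le\beta(T)$ and $\Phi\le4\sum_Tx_T\,\hat c(T)$.*

*(ii) If $z'\le z$ and $z_v\not<z$, then $\kappa_{z'}(v)=\kappa_z(v)$.*

*Proof.* (i) The first claim is immediate. Fix $v$ and put $a_T:=\max\{\rho(u_T,v),r_T\}$ for $T\ni v$. By the choice of $r_v$, the templates with $a_T<r_v$ have mass less than $1/2$. So those with $a_T\ge r_v$ have mass more than $1/2$, and

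$$\sum_{T\ni v}x_T\max\{a_T,r_v\}\le2\sum_{T\ni v}x_T\,a_T.$$

Multiply by $w_v$ and sum over $v$. A template contributes at most $2x_T(\hat c(T)-f+w(T)r_T)\le2x_T(2\hat c(T)-f)$ to the right-hand side. Adding the fixed costs gives the claim.

(ii) Let $z=[u,r]$ and $z'=[u',r']$. If $\rho(u,v)>r$, then $\rho(u',v)=\rho(u,v)$, and both prices equal $w_v\max\{\rho(u,v),r_v\}$. Otherwise $\rho(u',v)\le r$, and $z_v\not<z$ means $r_v\ge r$. Then both prices equal $w_vr_v$. □

### 3.2 The Cost of Repairing All Vertices

Let $\theta:=1/(4\sigma+2)$. A vertex $v$ is *heavy* for $z$ if $x(v,z)\ge\theta$, and *light* if $0<x(v,z)<\theta$. We define its length as

$$\ell_z(v):=\begin{cases}0&\text{if $v$ is heavy for $z$,}\\ \kappa_z(v)&\text{if $v$ is light for $z$,}\\ \infty&\text{if }x(v,z)=0.\end{cases}$$

If $z_v\le z$, then $v$ is heavy for $z$. Hence Lemma 8(ii) applies to all light vertices, and we obtain

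$$\ell_z\le\ell_{z'}\ \text{ for }z'\le z,\qquad\quad \ell_z(v)=\kappa_{z_T}(v)\ \text{ for light $v$ and }T\in\mathcal T(v,z).\tag{3}$$

Order the vertices by non-decreasing $r_v$. A *guide* of $t$ is an earlier vertex $u$ with $z_u\le z_t$. A *repair* of $t$ is one of the following:

- a path from $t$ to a guide of $t$, whose cost is the sum of $\ell_{z_t}$ over its vertices;
- a template $T\in\mathcal T(t,z_t)$, whose cost is $\beta(T)$.

Let $\psi_t$ be the cost of a cheapest repair of $t$. It is finite and can be found by a shortest path computation.

**Lemma 9.** $\sum_{t\in V}\psi_t\le8\Delta(1+\log n)^2\,\Phi$.

*Proof.* The labels $z_t$ form a forest under $\le$. A heavy path decomposition [ST83] splits it into chains such that every path to a root meets at most $1+\log n$ chains. For a chain $\mathcal C$, let $\Phi_{\mathcal C}$ be the sum of $x_T\beta(T)$ over all templates with $z_T\le z$ for some $z\in\mathcal C$. Then $\sum_{\mathcal C}\Phi_{\mathcal C}\le(1+\log n)\Phi$.

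Fix $\mathcal C$ and $\delta>0$, and let $X:=\{t:z_t\in\mathcal C,\ \psi_t\ge\delta\}$. We claim that

$$\delta\,|X|\le8\Delta\,\Phi_{\mathcal C}.\tag{4}$$

For $t\in X$, let $B_t$ be the set of vertices reachable from $t$ by a path of $\ell_{z_t}$-length less than $\delta/2$. This set is connected, and it contains $t$ since $t$ is heavy for $z_t$. If $t'\in X$ is earlier than $t$, then $t'$ is a guide of $t$. If $B_t$ and $B_{t'}$ intersected or were adjacent, then (3) would give a path from $t$ to $t'$ of $\ell_{z_t}$-length less than $\delta$. This contradicts $\psi_t\ge\delta$. So we can choose exceptional neighbors for the sets $B_t$ as in Definition 6.

Call $T\in\mathcal T(t,z_t)$ *regular* for $t$ if it contains no exceptional neighbor of $B_t$ that is light for $z_t$. The regular templates have mass at least $1/2-\sigma\theta\ge1/4$. Each of them makes a payment to $t$.

- If $T\subseteq B_t$, it pays $\beta(T)$. This is at least $\psi_t\ge\delta$.
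- Otherwise it pays $\kappa_{z_T}(v)$ for each of its vertices $v$ that lies in $B_t$ or is a non-exceptional neighbor of $B_t$. Follow a path in $T$ from $t$ to its first vertex outside $B_t$. This path has $\ell_{z_t}$-length at least $\delta/2$, and only light vertices contribute to it. By (3) and regularity, the payment is at least $\delta/2$.

A template contained in some $B_t$ contains no other vertex of $X$ and pays only once. Any other template pays for each of its vertices at most $\Delta$ times. So $T$ pays at most $\Delta\beta(T)$ in total. Weighting the payments by $x_T$ proves (4).

Summing (4) over all chains shows that the $i$-th largest value $\psi_t$ is at most $8\Delta(1+\log n)\Phi/i$. The lemma follows by summing over $i$. □

### 3.3 Sampling and Repairing

Let $\lambda:=\theta^{-1}\ln\big(\Delta\theta^{-1}(1+\log n)^3\big)$. The algorithm selects templates, called *bases*, and attaches *patches* to them. A patch is a pair $(v,z)$ of a vertex and a label. A *record* is either a patch or a pair $(v,z_T)$ with $v$ in a base $T$.

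**Algorithm 1: SampleAndRepair**

1. Make each template $T$ a base independently with probability $\min\{1,\lambda x_T\}$.
2. Process the vertices in order. If $t$ has no record $(t,z)$ with $z\le z_t$, take a cheapest repair of $t$.
   - If it is a template, make it a base.
   - If it is a path, follow it from $t$ to the first vertex that has a record with label at most $z_t$. Create a patch $(v,z_t)$ for each vertex $v$ before that one. The parent of each new patch is the next new patch on the path. The parent of the last one is the record that was found, or its base if that record is not a patch.

Once $t$ has been processed, it has a record with label at most $z_t$. Hence the walk in Step 2 stops at the guide at the latest. The bases and patches form a forest whose roots are the bases. Labels do not decrease from a parent to its child.

Every patch $(v,z)$ satisfies

$$x(v,z)>0\qquad\text{and}\qquad z_v\not<z.\tag{5}$$

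The first property holds because the path has finite length. If $z_v<z$, then $v$ would have been processed earlier, and the walk would have stopped at $v$.

Let $Y$ be the sum of $\beta(T)$ over the bases added in Step 2 plus the sum of $\kappa_z(v)$ over all patches.

**Lemma 10.** *For fixed $\rho$, we have $\mathbb E\,Y\le e^{-\lambda\theta}\big(\sum_t\psi_t+\Phi/\theta\big)$.*

*Proof.* Step 1 misses a family of mass at least $\theta$ with probability at most $e^{-\lambda\theta}$. A vertex $t$ is repaired only if $\mathcal T(t,z_t)$ was missed. In that case the new base, or the new patches on light vertices, contribute at most $\psi_t$. This accounts for the first term.

It remains to pay for the patches $(v,z)$ with $v$ heavy for $z$. Fix $v$. Any two patches at $v$ have incomparable labels, as otherwise the later walk would have stopped at $v$. Let $M_v$ consist of the minimal elements among those labels $z_t$ for which $v$ is heavy. This set does not depend on the sampling. Since the labels above any label form a chain, the families $\mathcal T(v,y)$ with $y\in M_v$ are disjoint.

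Charge each such patch $(v,z)$ to some $y\in M_v$ with $y\le z$. By incomparability, each $y$ is charged at most once. It is charged only if $\mathcal T(v,y)$ was missed in Step 1. By (5) and Lemma 8(ii), we have $\kappa_z(v)=\kappa_{z_T}(v)$ for all $T\in\mathcal T(v,y)$. Therefore

$$\kappa_z(v)\le\theta^{-1}\sum_{T\in\mathcal T(v,y)}x_T\,\kappa_{z_T}(v).$$

Summing over $y$ and $v$ gives the second term. □

The trees of the forest may be too heavy. The radius $r_T=\hat c(T)/W$ was chosen so that the patches can pay for splitting them.

**Lemma 11.** *The forest can be turned into a cover of cost at most $12\sum_{T\text{ base}}c(T)+48\sum_{(v,z)\text{ patch}}\kappa_z(v)$.*

*Proof.* Give each base the weight 0 and each patch $(v,z)$ the weight $w_v$. Apply Lemma 4 to every tree of the forest. Consider a part $Q$ with head $h$, and let $\kappa(Q)$ be the total price of its patches. If $h$ is a base, let $T$ be that base. If $h$ is a patch $(v,z)$, choose any $T\in\mathcal T(v,z)$, which exists by (5).

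Let $S$ be the union of $T$ and the vertices of the patches in $Q$. This set is connected, and $W_L\le w(S)\le5W/3$. Every patch $(v,z)\in Q$ has $z\ge z_T$, so

$$\kappa_z(v)\ge w_v\,d(u_T,v)\qquad\text{and}\qquad\kappa_z(v)\ge w_v\,c(T)/W.$$

By the first inequality and Lemma 5, at most six templates cover $S$, at a total cost of at most $12(c(T)+\kappa(Q))$. If $Q$ contains the base, then $T$ is that base. Otherwise $Q$ weighs at least $W/3$, and the second inequality gives $c(T)\le3\kappa(Q)$. Every vertex has a record and therefore lies in one of the sets $S$. □

*Proof of Proposition 7.* The bases of Step 1 have expected cost at most $\lambda\,c(x)$. By Lemmas 9 and 10 and the choice of $\lambda$, we have $\mathbb E\,Y=O(\Phi/\log n)$ for every fixed $\rho$. By Lemma 8(i), the expectation of $\Phi$ over $\rho$ is $O(\log n)\,c(x)$. Lemma 11 thus yields a cover of expected cost $12\lambda\,c(x)+O(c(x))$. □

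## 4 Approximating the Pricing Problem

To prove Theorem 2, it remains to solve (1) within a constant factor. We reduce this to the *quota problem*: given vertex lengths, vertex profits, a quota and a vertex $u$, find a shortest connected set that contains $u$ and whose profit meets the quota.

On planar graphs, the quota problem has a $(4+\varepsilon)$-approximation [BLS20]. With lengths on the edges, it has a constant-factor approximation on all graphs [JMP00]. Giving each edge the sum of the lengths of its ends turns this into an $O(\Delta)$-approximation for maximum degree $\Delta$. In both settings of Theorem 2, we therefore have an $\alpha$-approximation for some constant $\alpha$.

**Lemma 12.** *Let the weights be small, and let $\pi\neq0$ be a vector of polynomially bounded nonnegative integer profits. In polynomial time, one can find a template that minimizes $c(T)/\pi(T)$ within a factor $O(\alpha^2)$.*

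*Proof.* Let $T^*$ be a minimizer. By enumeration, we may assume that we know its root $u$, its profit $\pi(T^*)$, and a number $\gamma$ with $c(T^*)\le\gamma\le2c(T^*)$. Give each vertex $v$ the length $w_v(d(u,v)+\gamma/W)$. Then $T^*$ has length at most $2\gamma$.

Solve two quota problems at $u$, one with profits $\pi$ and quota $\pi(T^*)$, and one with profits $w$ and quota $W_L$. The union $S$ of the two solutions is connected and has length at most $4\alpha\gamma$. If $\gamma>0$, then $w(S)\le4\alpha W$. Lemma 5 covers $S$ with at most $1+12\alpha$ templates of cost at most $f+8\alpha\gamma$ each, and we take the most profitable one. If $\gamma=0$, all templates given by Lemma 5 have cost zero, and one has positive profit. □

*Proof of Theorem 2.* We use the usual multiplicative weights method (cf. [PST95]). Let $K:=\lceil\log n\rceil$. A vertex that has been covered $j$ times has profit $2^{K-j}$ if $j<K$, and profit 0 otherwise. We add templates from Lemma 12 until all profits vanish, which takes at most $nK$ steps.

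Averaging over an optimal solution of (1) shows that the best ratio is at most $\mathrm{LP}/\pi(V)$. Adding $T$ lowers $\pi(V)$ by at least $\pi(T)/2$. So each step costs $O(\alpha^2)\,\mathrm{LP}$ times the relative decrease of $\pi(V)$. As $\pi(V)$ is an integer that starts at $n2^K$, the relative decreases sum to $O(K)$. Dividing the multiplicities of the templates by $K$ gives a feasible $x$ with $c(x)=O(\alpha^2)\,\mathrm{LP}$. Now apply Proposition 7. □

## 5 Lower Bounds on Series-Parallel Graphs

We build a network with $L$ nested levels. A fractional solution crosses every part of it once. In an integral solution, the crossings inherited from one level miss a fraction of the next level, and new crossings must be added. If the average number of crossings is at most $C/2$, it grows by $2^{-O(C)}$ per level. So $L=2^{O(C)}$ levels force a gap of order $C$.

### 5.1 Robust Set Systems

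A *system* consists of $N$ elements and sets $F_{g,i}$ of size $N/m$, indexed by *groups* $g\in[m]$ and by $i\in\mathbb Z_A$. A *balanced weighting* is a vector $y\ge0$ with

$$\sum_iy_{g,i}=1\ \text{ for every group }g,\qquad\sum_{(g,i):\,e\in F_{g,i}}y_{g,i}=1\ \text{ for every element }e.$$

The system is *$(C,\eta)$-robust* if every choice of at most $Cm$ sets leaves at least $\eta N$ elements uncovered.

**Lemma 13.** *Let $C\ge2$ be an integer.*

*(a) There is a $(C,2^{-4C})$-robust system with a balanced weighting, $m=2$, $A=4C$, and $N\le2^{8C}$.*

*(b) A 3-CNF formula of size $s$ can be transformed into a system in time $s^{O(\log C)}2^{\mathrm{poly}(C)}$. If the formula is satisfiable, the system has a balanced weighting with values in $\{0,1\}$. Otherwise it is $(C,2^{-16C-1})$-robust.*

*Proof.* (a) The elements are the $A$-subsets of $[2]\times\mathbb Z_A$, and $F_{g,i}$ consists of those containing $(g,i)$. The weighting $y\equiv1/A$ is balanced. A random element avoids up to $2C$ given pairs with probability at least $((A-2C)/2A)^{2C}=2^{-4C}$.

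(b) We use the construction of Lund and Yannakakis [LY94]. The PCP theorem and parallel repetition [Aro+98; Raz98], in the regular form of [Fei98], give in time $s^{O(\log C)}$ a biregular bipartite graph with left side $U$ and a map $p_e:\mathbb Z_A\to[A']$ for each edge $e$, where $A,A'\le\mathrm{poly}(C)$. An assignment of values to the vertices satisfies $e$ if $p_e$ maps the value of its left end to the value of its right end. If the formula is satisfiable, some assignment satisfies all edges. Otherwise every assignment satisfies at most a fraction $1/(256C^2)$.

The groups are $U\times\{1,2\}$. The elements are the triples $(e_1,e_2,Z)$, where $e_1,e_2$ are edges with the same right end and $Z\subseteq[A']$. Let

$$F_{(u,1),i}:=\{(e_1,e_2,Z):u\in e_1,\ p_{e_1}(i)\in Z\},\qquad F_{(u,2),i}:=\{(e_1,e_2,Z):u\in e_2,\ p_{e_2}(i)\notin Z\}.$$

By biregularity, these sets have size $N/m$. An assignment that satisfies all edges selects one set per group, and the selected sets partition the elements.

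Now let the formula be unsatisfiable, and choose at most $Cm$ sets. This gives each group a list of indices. Call a list *short* if it has at most $8C$ entries. At most $|U|/4$ lists are not short. So for a random pair $(e_1,e_2)$, both relevant lists are short with probability at least $3/4$.

The probability that both lists are short and have intersecting images under $p_{e_1}$ and $p_{e_2}$ is at most $1/4$. Otherwise pick a random entry from each nonempty short list. Give each $u\in U$ the entry of $(u,1)$. Give each right vertex the image of the entry of $(u',2)$ along a random incident edge with left end $u'$. In expectation, this satisfies more than a fraction $1/(4\cdot64C^2)$ of the edges, a contradiction.

Hence at least half of the pairs have short lists with disjoint images. For such a pair, a random $Z$ avoids the first image and contains the second with probability at least $2^{-16C}$. The resulting element is uncovered. □

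### 5.2 Construction

Fix a system and integers $C\ge2$ and $L\ge1$. There are $q:=mA$ *players* $(g,i)$, which we identify with the digits $1,\dots,q$. On *track* $a\in\mathbb Z_A$, the player $(g,i)$ *plays* the set $F_{g,i+a}$.

For $0\le h\le L$, let $Z_h$ be the set of words $1j_11j_2\cdots1j_h$ in which $j_1,\dots,j_h$ are players. In particular, $Z_0$ contains only the empty word. For a word $z$ and an even integer $\Lambda$ chosen below, put $\gamma_z:=\sum_iz_i\Lambda^{-2i}$.

**Components.** All vertices have weight one. We use the following graphs, each with two terminals.

- A *rod* with label $z$ is a path of $\Lambda^{2|z|+1}$ vertices of demand $\gamma_z$. Its ends are the terminals.
- An *anchored rod* has, in addition, a pendant path of $W_L$ vertices of demand $\gamma_z$ at its first vertex. This path is an *anchor* with label $z$.
- A *toll* is a single vertex of demand $-1$, which serves as both terminals.

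A series composition joins the second terminal of one graph to the first terminal of the other by an edge. A parallel composition of two graphs adds two *connectors* of demand 0 as new terminals. One is adjacent to both first terminals, the other to both second terminals. Larger compositions are formed by iteration.

**The Network.** We define graphs $H_h$ and $D_h$ recursively. Let $H_0$ be a toll.

- $D_h$ is the series composition of a copy of $H_h$, a bundle of *guards*, and another copy of $H_h$. The bundle is the parallel composition of one rod with label $z1$ for each $z\in Z_h$.
- For $h\ge1$, the graph $H_h$ is the parallel composition of $A$ tracks. Track $a$ is the series composition of one *station* for each element $e$. This station is the parallel composition of a copy of $D_{h-1}$ and some *bypasses*. There is one bypass, an anchored rod with label $z$, for each $z\in Z_h$ whose last letter does not play a set containing $e$ on track $a$.

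Finally, $G$ is the series composition of a bundle of *sources* and $D_L$. This bundle is the parallel composition of one anchored rod with label $z1$ for each $z\in Z_L$.

The graph $G$ is series-parallel apart from the pendant anchors. It has treewidth at most two and maximum degree three.

**Parameters.** Let $M$ be the number of tolls, and let $R$ be the total number of rods, tolls and connectors. Neither depends on $\Lambda$, and $R=(qN)^{O(L)}$. Let $n_1$ be the number of vertices outside the anchors. We set

$$\Lambda:=4CqR^2,\qquad W_L:=n_1+\Lambda^{4L+3},\qquad W_U:=2W_L.$$

Then $n\le(CqN)^{O(L^2)}$.

If $z'$ is a prefix of $z$, then $|\gamma_{z'}-\gamma_z|\le2q\Lambda^{-2|z'|-2}$. Otherwise the words differ at one of the first $|z'|$ positions, and $|\gamma_{z'}-\gamma_z|\ge\Lambda^{-2|z'|}/2$. In particular, distinct demands differ by at least $\Lambda^{-4L-2}/2$.

Call a rod *open* for $z$ if its label is a prefix of $z$. Measuring deviations from $\gamma_z$, we have the following costs:

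- an open rod or a connector costs at most $2q/\Lambda$;
- a toll costs between $1$ and $1+2q/\Lambda$;
- half of a rod that is not open costs at least $\Lambda/4$.

### 5.3 Fractional and Integral Covers

**Lemma 14.** *If the system has a balanced weighting $y$, then $\mathrm{LP}\le M+1/2$. If $y$ has values in $\{0,1\}$, then $\mathrm{OPT}\le M+1/2$.*

*Proof.* For each $z\in Z_L$, we draw a random path that runs through the source with label $z1$ and then through $D_L$. Let $z'$ denote the prefix of $z$ in $Z_h$. In a copy of $D_h$, the path uses the guard $z'1$. In a copy of $H_h$ with $h\ge1$, let $(g,i)$ be the last letter of $z'$. The path takes track $a$ with probability $y_{g,i+a}$. At each station, it uses the bypass $z'$ if there is one, and the copy of $D_{h-1}$ otherwise.

We claim that for each copy of $D_h$ and each $z'\in Z_h$, the expected number of paths that run through this copy and whose words extend $z'$ is exactly one. This is clear for $h=L$. If it holds for $h$, then for a word $p\in Z_{h-1}$ and the station of $e$ on track $a$, the expected number is

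$$\sum_{(g,i):\,e\in F_{g,i+a}}y_{g,i+a}=1.$$

So every guard and every toll is used once in expectation.

Add to each path the anchor of its source. In addition, take each bypass together with its anchor. Enlarge all these sets by the connectors that can be reached from them through connectors. Each resulting set is connected and contains exactly one anchor, so it is a template. Let $x_T$ be the expected number of times that $T$ occurs. Then $x$ is feasible, and it is integral if $y$ is.

The total mass is at most $R$, and every template uses only rods that are open for the label of its anchor. Hence $c(x)\le M+R^2\cdot2q/\Lambda\le M+1/2$. □

**Lemma 15.** *If the system is $(C,\eta)$-robust and $L\ge2C/\eta$, then $\mathrm{OPT}\ge CM/2$.*

*Proof.* Suppose that some cover costs less than $CM/2$. Then each of its templates $T$ costs less than $\Lambda/4$. At least $\Lambda^{4L+3}$ vertices of $T$ lie in anchors. If none of them had the demand of the root, then $T$ would cost at least $\Lambda/2$. So $T$ meets an anchor with a label $z(T)$ such that its root has demand $\gamma_{z(T)}$. Consequently, $T$ contains less than half of every rod that is not open for $z(T)$.

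We say that $T$ *crosses* a copy $H$ of $H_h$ if it contains a path in $H$ between the terminals. For $z\in Z_h$, let $\mu(H,z)$ be the number of templates $T$ of the cover that cross $H$ and for which $z1$ is a prefix of $z(T)$. Let $\mu_h$ be the average of $\mu(H,z)$ over all copies $H$ of $H_h$ and all $z\in Z_h$.

*Guards force crossings.* Let $D$ be a copy of $D_h$, let $H,H'$ be its two copies of $H_h$, and let $z\in Z_h$. We claim that

$$\mu(H,z)+\mu(H',z)\ge1.\tag{6}$$

Some template $T$ covers a middle vertex of the guard $z1$ in $D$. Since $T$ also meets an anchor, it contains at least half of this guard. So $z1$ is a prefix of $z(T)$. All anchors in $D$ have labels of length at most $2h$, hence $T$ contains a vertex outside $D$. To reach it, $T$ must cross $H$ or $H'$. This proves (6).

*Crossings are inherited.* Let $h\ge1$, and fix a copy $H$ of $H_h$ and a word $p\in Z_{h-1}$. A template counted by $\mu(H,p1j)$ runs through all stations of some track $a$, and we assign it to one such track. The only bypasses on this track that are open for it have the label $p1j$. They are absent at the $N/m$ stations whose elements lie in the set that $j$ plays on track $a$. At these stations the template is *forced* to cross both copies of $H_{h-1}$, and it is counted there for the word $p$.

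Let $\nu_a$ be the number of templates assigned to track $a$, summed over all players $j$. These templates are distinct. Let $\omega_a$ be the number of stations of track $a$ at which none of them is forced. By (6), the values $\mu(H',p)$ over the $2N$ copies $H'$ of $H_{h-1}$ on this track sum to at least $2\nu_aN/m+\omega_a$. Their average is therefore at least

$$\frac{\nu_a}m+\frac{\omega_a}{2N}.$$

Now average over all triples $(H,p,a)$. Since $\sum_a\nu_a=\sum_j\mu(H,p1j)$ and $q=mA$, the first term averages to $\mu_h$. In particular, $\mu_{h-1}\ge\mu_h$.

If $\mu_h\le C/2$, then at least half of the triples have $\nu_a\le Cm$ by Markov's inequality. For these, robustness gives $\omega_a\ge\eta N$. Thus $\mu_{h-1}\ge\mu_h+\eta/4$ in this case. As $L\ge2C/\eta$, we conclude that $\mu_0\ge C/2$.

A template pays at least one for every toll that it contains. So the cover costs at least $M\mu_0\ge CM/2$, a contradiction. □

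*Proof of Theorem 3.* (a) Use the system of Lemma 13(a) and $L=2C\cdot2^{4C}$. The tolls must be covered, so $\mathrm{LP}>0$. Lemmas 14 and 15 give $\mathrm{OPT}/\mathrm{LP}\ge C/4$. Moreover, $\log n\le O(L^2\log(CqN))=2^{O(C)}$.

(b) Use the system of Lemma 13(b) and $L=2C\cdot2^{16C+1}$. Then $\mathrm{OPT}\le2M$ if the formula is satisfiable, and $\mathrm{OPT}\ge CM/2$ otherwise. For constant $C$, the reduction takes polynomial time. For $C=\lceil\log\log s\rceil$, it takes time $2^{\mathrm{polylog}(s)}$, and $\log\log n=O(C)$. □

## 6 Application to Connected k-Median

In overlapping connected $k$-median, we choose at most $k$ centers $u$ and connected sets $S_u\ni u$ that cover $V$. The objective is $\sum_u\sum_{v\in S_u}d(u,v)$. In the *assignment version*, the centers are given.

**Corollary 16.** *Let $G$ be planar or of bounded degree.*

*(a) The assignment version has a randomized polynomial-time $O(\log\log n)$-approximation. The hardness statements of Theorem 3(b) hold for it on subcubic graphs of treewidth at most two.*

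*(b) For free centers, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a solution with $O(k\log\log n)$ centers whose cost is $O(\log\log n)$ times the optimum for $k$ centers.*

*Proof.* (a) Give all vertices weight one. Attach to each center $u$ a leaf $u^*$ of weight $n+1$ at distance zero from $u$. Set $f=0$ and $W_L=n+1$, without an upper bound. Each set $S_u\cup\{u^*\}$ is a template that costs no more than the cluster $S_u$.

Conversely, every template $T$ contains some leaf $u^*$. The set $S:=(T\cap V)\cup\{u\}$ is connected, and

$$\sum_{v\in S}d(u,v)\le\sum_{v\in T\cap V}d(u_T,v)+n\,d(u_T,u)\le c(T).$$

We merge clusters with the same center and give each unused center a singleton cluster. Theorem 2 now yields the algorithm.

For the lower bound, take the graph of Section 5 and one center in each anchor. The integral cover of Lemma 14 has one set for each center. The proof of Lemma 15 applies to any clustering, with $z(T)$ the label of the anchor of its center. If zero distances are not permitted, add $1/(nR)$ to all distances between distinct vertices. This raises the cost of the first cover by at most one.

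(b) Let $\mathrm{OPT}_k$ be the optimum, which we may assume to be positive. Use unit weights, no weight bounds, and a fixed cost with $\mathrm{OPT}_k/k\le f\le2\,\mathrm{OPT}_k/k$, found by trying powers of two. This instance has a cover of cost at most $3\,\mathrm{OPT}_k$. By Theorem 2 and Markov's inequality, we find a cover of cost $O(\log\log n)\,\mathrm{OPT}_k$ with probability at least $1/2$. It has $O(k\log\log n)$ templates, and their roots serve as centers. □

For these graph classes, part (b) improves the $O(k\log n)$ centers and the cost ratio $O(\log^2n)$ of [CRV26].

## 7 Conclusions

For small vertex weights and metric dissimilarities, the covering relaxation of the HCTCP has worst-case gap $\Theta(\log\log n)$ on planar graphs and on graphs of bounded degree. The same function is the approximation threshold, unless NP has randomized quasi-polynomial algorithms. So on such graphs, no polynomial-time method improves on the column generation bound by more than a constant factor in the worst case.

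These results are asymptotic, and they do not predict gaps as small as those measured in [BSS21]. The rounding also creates new templates, so it gives no guarantee for the integer program restricted to the generated columns. Three questions remain open. Is the gap constant on trees? Can the algorithm be extended to all graphs that exclude a fixed minor, for which a constant-factor quota algorithm would suffice? And can Corollary 16(b) be achieved with only $k$ centers?
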